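\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\ve}{\varepsilon}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sF}{\mathscr F}
\newcommand{\sG}{\mathscr G}
\newcommand{\sP}{\mathscr P}
\newcommand{\sR}{\mathscr R}
\newcommand{\DM}{D_{\rm M}}

\begin{document}

\title{\Large\textbf{A square-root law for polar sets, and additive faithful measures\\ of magic and fermionic non-Gaussianity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized asymptotic equipartition property (AEP) of Fang, Fawzi and Fawzi applies to sets of quantum states whose polar sets are closed under tensor products. Stabilizer states violate this assumption, and their standard relaxation contains magic states. We determine the best relaxation invariant under complex conjugation. The result holds in every finite-dimensional resource theory generated by pure states that is closed under canonical purification and weak postselection and has the usual symmetries. The best relaxation contains no resourceful state, and it lowers the regularized relative entropy of resource by a factor of at most two. The reason is a square-root law: any tensor product of square roots of positive polar elements is again a polar element. For stabilizer states in every prime dimension, and for mixtures of fermionic Gaussian states, we give a single-copy formula for the relaxation. This yields measures of magic and of fermionic non-Gaussianity that are faithful, additive, strongly superadditive, asymptotically continuous and computable. They bound conversion rates even with correlated catalysts. We also prove that the generalized AEP for convex compact sets, with relative entropy growing at most linearly, follows from the polar assumption without permutation invariance or tensor closure.
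\end{abstract}

\section{Introduction}

\subsection{Background}

A quantum resource theory specifies a convex set $\sF$ of free states on each system. Its central asymptotic quantity is the regularized relative entropy of resource,
\begin{align}
D^\infty(\rho\|\sF)=\lim_{n\to\infty}\frac1n\min_{\sigma_n\in\sF}D(\rho^{\ox n}\|\sigma_n).
\end{align}
By the generalized quantum Stein's lemma, it is the optimal error exponent for testing $\rho$ against free states \cite{BP10,HY25,Lam24}. Each finite $n$ gives an upper bound on the limit. Lower bounds are harder, because $\sigma_n$ may be entangled across the copies.

Fang, Fawzi and Fawzi \cite{FFF24} found a condition that controls this effect. Let $\sF^\circ_+$ be the set of operators $W\geq0$ with $\tr[\sigma W]\leq1$ for all $\sigma\in\sF$. Their \emph{polar assumption} is
\begin{align}\label{eq:polar}
\sF^\circ_+\ox\sF^\circ_+\subseteq\sF^\circ_+ .
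\end{align}
Together with standard assumptions, it gives an AEP, a Stein's lemma with two composite hypotheses, and converging bounds from both sides. It also makes the regularized relative entropy additive \cite{BRT25}.

The separable states and the stabilizer states both violate \eqref{eq:polar}, a limitation stressed in \cite{Lam25}. The remedy proposed in \cite{FFF24,FFF25} is to enlarge $\sF$ until \eqref{eq:polar} holds. For magic, they use the operators of nonpositive mana \cite{WWS20}. That set is defined only in odd dimension, and it contains states outside the stabilizer polytope \cite{VFGE12}, for which the resulting bound is zero.

This leaves open how good the method can be. Is there a best relaxation? Can it detect every resourceful state? How much of $D^\infty(\rho\|\sF)$ does it lose?

\subsection{Main Results}

We consider finite-dimensional theories whose free states are mixtures of free pure states. Besides the usual symmetries, we require two properties (Assumption~\ref{ass}). The canonical purification of a marginal of a free pure state must be free. Postselection on a test close to the identity must preserve free states. Stabilizer states, fermionic Gaussian states and fully separable states all qualify. For fermions, all operators are required to commute with parity.

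\subsubsection*{The optimal relaxation}

\begin{theorem}[Square-root law and optimal relaxation, informal]
Under Assumption~\ref{ass},
\begin{align}\label{eq:sqrtintro}
W_1,\dots,W_n\in\sF^\circ_+\quad\Longrightarrow\quad \sqrt{W_1}\ox\cdots\ox\sqrt{W_n}\in\sF^\circ_+ .
\end{align}
Among the closed, convex, downward closed, conjugation-invariant families that contain $\sF$ and satisfy the polar assumption, there is a smallest one, $\sR$. It is closed under tensor products, and its elements of unit trace are exactly the free states.
\end{theorem}

For magic the relaxation has a short description. It is the downward closure of the convex hull of
\begin{align}\label{eq:codes}
\{\sigma\geq0:\ \sigma\text{ is supported on a stabilizer code of some dimension }K\text{, and }\tr\sigma^2\leq 1/K\}.
\end{align}
Theorem~\ref{thm:single} gives this formula and its fermionic counterpart.

\subsubsection*{Additive and faithful resource measures}

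\begin{theorem}[Resource measure, informal]
Under Assumption~\ref{ass}, the quantity $E(\rho):=D^\infty(\rho\|\sR)$ is faithful, additive, strongly superadditive, convex, asymptotically continuous and monotone under free channels. With $\DM$ the measured relative entropy,
\begin{align}\label{eq:sandwich}
\tfrac12\max\{\DM(\rho\|\sF),\,D^\infty(\rho\|\sF)\}\ \leq\ E(\rho)\ \leq\ D^\infty(\rho\|\sF)\ \leq\ D(\rho\|\sF).
\end{align}
For magic and for fermionic non-Gaussianity, $E$ is computable to any accuracy.
\end{theorem}

\begin{itemize}
\item (\emph{Regularization.}) In dimension $d$, Eq.~\eqref{eq:sandwich} and Lemma~\ref{lem:DDM} give $D^\infty(\rho\|\sF)\geq\frac12D(\rho\|\sF)-O(\log\log 4d)$. One copy therefore determines the regularized relative entropy of magic up to a factor of two and this small correction.
\item (\emph{Catalysis.}) Correlated catalysts, and errors measured on single output copies, can at most double the relative entropy bound on conversion rates (Corollary~\ref{cor:cat}).
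\item (\emph{Limits.}) The exponent $1/2$ in \eqref{eq:sqrtintro} is optimal for stabilizer states. We do not compute $D^\infty(\rho\|\sF)$ itself, and we do not know whether the factor two in \eqref{eq:sandwich} is needed.
\end{itemize}

These results relate to earlier work as follows.
\begin{itemize}
\item (\emph{Entanglement.}) The closest work is \cite{Conj26}. It establishes exact multiplicativity under conjugate pairing in the theory of separable states, with applications to $\mathsf{QMA}(k)$ parallel repetition and to an additive entanglement measure. The idea that pairing a test with its complex conjugate restores multiplicativity comes from there, and we claim no novelty for entanglement. Our contribution is the general law, the optimality of the relaxation, and the formulas for magic and fermions.
\item (\emph{Magic.}) Mana \cite{VMGE14} and the regularized thauma \cite{WWS20,FFF25,BRT25} are additive, but they are unfaithful and need odd dimension. Our measure is at least the regularized thauma. For qubits, several monotones are additive on restricted classes of states \cite{BBC19,SRP21,RTT24}, while the stabilizer extent is not multiplicative \cite{HMVG21}. For rank-one tests, the expression in \eqref{eq:stab} already appears in the analysis of stabilizer-aligned states in \cite{BBC19}, and our proof uses the same normal form. The reverse relative entropy \cite{LBR24} is additive and faithful, but infinite on pure resourceful states. We know of no earlier measure of magic that is faithful, additive and asymptotically continuous on all mixed states.
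\item (\emph{Fermions.}) Multiplicativity of the Gaussian fidelity and extent has been proved for four-mode states \cite{CS23,DK24}. Our results hold for any number of modes.
\end{itemize}

\subsubsection*{The AEP from the polar assumption alone}

The AEP of \cite{FFF24} assumes invariance under ordinary permutations, which is not available for fermions. We remove this assumption, and tensor closure with it.

\begin{theorem}[Generalized AEP, informal]
Let $\sA_n$ be sets of states and $\sB_n$ sets of positive operators, all convex and compact, with $D(\sA_n\|\sB_n)\leq cn$. If both sequences satisfy the polar assumption, then for every $\ve\in(0,1)$,
\begin{align}
\lim_{n\to\infty}\tfrac1nD_{{\rm H},\ve}(\sA_n\|\sB_n)=\lim_{n\to\infty}\tfrac1nD_{\max,\ve}(\sA_n\|\sB_n)=D^\infty(\sA\|\sB).
\end{align}
\end{theorem}

The recent doubly composite Stein's lemmas in \cite{Lam25,Univ26} impose closure axioms on the sets themselves, so they are incomparable with this one. Our proof is dual to that of Hayashi and Yamasaki \cite{HY25}: they improve an alternative hypothesis by mixing states, and we improve a polar element by mixing tests.

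\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:sqrt} proves the square-root law and constructs $\sR$. Section~\ref{sec:single} derives the single-copy formulas. Section~\ref{sec:aep} proves the AEP, and Section~\ref{sec:measure} applies it to $E$. Section~\ref{sec:disc} lists open problems. The appendix checks Assumption~\ref{ass} for the three examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All systems are finite dimensional and $\log$ has base two. Each system has a fixed basis, and $\bar X$ is the entrywise complex conjugate of $X$.

To include fermions, each system also has a \emph{parity operator} $\Pi$. It is diagonal with entries $\pm1$, and $\Pi_{AB}=\Pi_A\ox\Pi_B$. An operator is \emph{even} if it commutes with $\Pi$. All states, and all elements of the sets below, are even. A \emph{test} is an even positive semidefinite operator of any norm. A \emph{reordering} is a unitary that permutes tensor factors, with a sign $-1$ for each exchange of two basis vectors of odd parity. Reorderings permute tensor products of even operators in the usual way. After reordering, the marginal of $\rho_{AB}^{\ox n}$ on $A^n$ is $\rho_A^{\ox n}$. For qudits $\Pi=I$, and this paragraph imposes no restriction.

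For $\omega\geq0$ and Hermitian $X$, put
\begin{align}
\|X\|_\omega:=\big(\tr[\omega^{1/2}X\omega^{1/2}X]\big)^{1/2}=\|\omega^{1/4}X\omega^{1/4}\|_2 .
\end{align}
This is a seminorm, monotone on tests and multiplicative under tensor products. Expanding in an eigenbasis of $\omega$ gives $\|X\|_\omega^2\leq\tr[\omega X^2]$. By operator monotonicity of the square root,
\begin{align}\label{eq:mono}
\omega\leq c\,\omega'\quad\Longrightarrow\quad\|X\|^2_\omega\leq c\,\|X\|^2_{\omega'} .
\end{align}

\subsection{Polar sets and free states}

The support function of a set $\sC$ is $h_\sC(X)=\sup_{\sigma\in\sC}\tr[\sigma X]$. For a family of sets, the polar assumption is equivalent to
\begin{align}\label{eq:sub}
h_\sC(X\ox Y)\leq h_\sC(X)\,h_\sC(Y)\qquad\text{for all tests }X,Y;
\end{align}
see \cite[Section 2.2]{FFF24}. We use it in this form. The \emph{downward closure} of $\sC$ consists of the even $\sigma$ with $0\leq\sigma\leq\sigma'$ for some $\sigma'\in\sC$. If $\sC$ is convex and compact, the separation theorem identifies it with the set of even $\sigma\geq0$ such that $\tr[\sigma X]\leq h_\sC(X)$ for all tests $X$.

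We fix a class of systems closed under tensor products. Each system $A$ has a nonempty compact set $\sP(A)$ of free pure states. We write $\sF(A)$ for its convex hull, and $h:=h_\sF$. We write $\sG(A)$ for the set of marginals on $A$ of states in $\sP(AB)$, with $B$ arbitrary. The set $\sG(A)$ is usually not convex.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(F.1)] $\sP$ is closed under tensor products, complex conjugation, reorderings, and the parity operator of any tensor factor. The maximally mixed state lies in $\sF$.
\item[(F.2)] For each $\omega\in\sG(A)$ there is $\Omega\in\sF(AA)$ with $\tr[\Omega(X\ox\bar X)]=\|X\|_\omega^2$ for all tests $X$.
\item[(F.3)] For each test $Z$ on $A$ there is $\eta>0$ such that $\tr_A[((I+\eta Z)\ox I)\sigma]$ is a multiple of a state in $\sF(B)$, for all $B$ and all $\sigma\in\sF(AB)$.
\end{itemize}
\end{assumption}

Condition (F.2) holds whenever the canonical purification $(\omega^{1/2}\ox I)\sum_x|x\rangle|x\rangle$ is free. Condition (F.3) is a form of Piani's compatibility condition \cite{Pia09,LBR24}.

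\subsection{Quantum divergences}

We use the Umegaki relative entropy $D$, the measured relative entropy $\DM$, the hypothesis testing relative entropy $D_{{\rm H},\ve}$ and the smoothed max-relative entropy $D_{\max,\ve}$, defined as in \cite{FFF24}. A divergence between sets is the infimum over both sets, and $D^\infty(\sA\|\sB)=\lim_n\frac1nD(\sA_n\|\sB_n)$.

Let $\sA$ be a convex compact set of states and $\sB$ a convex compact set of positive semidefinite operators. We quote from \cite[Sections 3 and 5.2]{FFF24}:
\begin{align}
\DM(\sA\|\sB)&=\sup\Big\{\min_{\rho\in\sA}\tr[\rho\log W]:\ W>0,\ h_\sB(W)\leq1\Big\},\label{eq:var}\\
2^{-D_{{\rm H},\ve}(\sA\|\sB)}&=\min\big\{h_\sB(T):\ 0\leq T\leq I,\ h_\sA(I-T)\leq\ve\big\}.\label{eq:DH}
\end{align}
Averaging over conjugation by $\Pi$ shows that $W$ and $T$ may be taken even. For $W$ this uses operator concavity of the logarithm. We also quote from \cite[Section 4.2]{FFF24} that for each $\ve\in(0,1)$ there are $\ve_1,\ve_2\in(0,1)$ and $C$, depending only on $\ve$, with
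\begin{align}\label{eq:Dmax}
D_{{\rm H},\ve_1}-C\leq D_{\max,\ve}\leq D_{{\rm H},\ve_2}+C .
\end{align}

The next lemma is a version of the standard spectral binning argument. It needs no symmetry and no lower bound on eigenvalues.

\begin{lemma}\label{lem:DDM}
For a state $\rho$ and $\sigma\geq0$ in dimension $d$, with $\DM(\rho\|\sigma)<\infty$,
\begin{align}
\DM(\rho\|\sigma)\leq D(\rho\|\sigma)\leq\DM(\rho\|\sigma)+\log\big(\DM(\rho\|\sigma)+\log\tr\sigma+\log d+5\big)+4 .
\end{align}
\end{lemma}
\begin{proof}
The first inequality is data processing. For the second, rescale so that $\tr\sigma=1$. Finiteness of $\DM$ forces $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, so $D(\rho\|\sigma)$ is finite.

Round each nonzero eigenvalue of $\sigma$ down to a power of two. This gives $\hat\sigma=\sum_{j\geq0}2^{-j}P_j$ with $\hat\sigma\leq\sigma\leq2\hat\sigma$. The state $\hat\rho=\sum_jP_j\rho P_j$ commutes with $\hat\sigma$. Let $J$ be a random variable with law $\tr[\rho P_j]$. Then
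\begin{align}
D(\rho\|\sigma)\leq D(\rho\|\hat\sigma)=D(\hat\rho\|\hat\sigma)+S(\hat\rho)-S(\rho)\leq\DM(\rho\|\sigma)+1+H(J).
\end{align}
Here we used that a projective measurement raises the von Neumann entropy by at most the entropy of its outcome.

Put $x=D(\rho\|\sigma)+\log d+2$. Then $\mathbb EJ\leq1-\tr[\rho\log\sigma]\leq x-1$, and comparison with the geometric law gives $H(J)\leq\log(ex)$. Hence $D\leq\DM+\log(2ex)$. Since $\log(2ex)\leq x/2+3$, it follows that $x\leq2(\DM+\log d+5)$. Substituting this bound proves the lemma.
\end{proof}

\section{The square-root law and the optimal relaxation}\label{sec:sqrt}

Assumption~\ref{ass} is in force throughout this section. For a test $X$ on $A$, define
\begin{align}
\kappa(X):=\sup_{\omega\in\sG(A)}\|X\|_\omega,\qquad g(X):=\sup_{n\geq1}\kappa(X^{\ox n})^{1/n}.
\end{align}
By (F.1), $\kappa$ is supermultiplicative, so the second supremum is a limit by Fekete's lemma. Both functions are monotone, positively homogeneous and at most $\|X\|_\infty$. They are invariant under complex conjugation, reorderings and the parity operator of any factor.

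\subsection{Lemmas required to construct the relaxation}

\begin{lemma}[Reflection]\label{lem:CS}
For every pure state $\phi$ on $AB$ and all tests $X,Y$,
\begin{align}\label{eq:CS}
\tr[\phi(X\ox Y)]\leq\|X\|_{\phi_A}\|Y\|_{\phi_B}.
\end{align}
Consequently $h(X\ox Y)\leq\kappa(X)\kappa(Y)$ and $\kappa(X)^2=h(X\ox\bar X)\geq h(X)^2$.
\end{lemma}
\begin{proof}
In Schmidt bases of $\phi$, with marginal eigenvalues $\lambda_i$, the left side of \eqref{eq:CS} is $\sum_{ij}\sqrt{\lambda_i\lambda_j}X_{ij}Y_{ij}$. So \eqref{eq:CS} is the Cauchy--Schwarz inequality. Maximizing over $\phi\in\sP(AB)$ gives $h(X\ox Y)\leq\kappa(X)\kappa(Y)$. In particular $h(X\ox\bar X)\leq\kappa(X)^2$, and (F.2) gives the reverse inequality. Finally, the states $\phi\ox\bar\phi$ show that $h(X\ox\bar X)\geq h(X)^2$.
\end{proof}

\begin{lemma}\label{lem:mult}
For tests $X,Y$ we have $g(X\ox Y)=g(X)g(Y)$. If they act on the same system, then $g(X+Y)\leq g(X)+g(Y)$.
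\end{lemma}
\begin{proof}
By Lemma~\ref{lem:CS} and reordering, $\kappa(X\ox\bar X)^2=h(X^{\ox2}\ox\bar X^{\ox2})=\kappa(X^{\ox2})^2$. Therefore
\begin{align}
\kappa(X\ox Y)^2=h(X\ox\bar X\ox Y\ox\bar Y)\leq\kappa(X\ox\bar X)\,\kappa(Y\ox\bar Y)\leq g(X)^2g(Y)^2 .
\end{align}
Applying this to $X^{\ox n}$ and $Y^{\ox n}$ gives $g(X\ox Y)\leq g(X)g(Y)$. The reverse inequality follows from supermultiplicativity of $\kappa$.

For the second claim, expand $(X+Y)^{\ox n}$ and use that $\kappa$ is subadditive and at most $g$:
\begin{align}
\kappa\big((X+Y)^{\ox n}\big)\leq\sum_{j=0}^n\binom nj g(X)^jg(Y)^{n-j}=\big(g(X)+g(Y)\big)^n .
\end{align}
\end{proof}

The key step is to bound $g$ by a single-copy quantity. We apply the reflection inequality across every cut of an optimal many-copy state, and then average over cuts with one sparse side. The averaged test is close to the identity on each copy, so (F.3) applies to it.

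\begin{theorem}[Square-root law]\label{thm:sqrt}
Every test $W$ satisfies
\begin{align}\label{eq:sqrt}
h(W)\leq g(W)\leq\sqrt{h(W^2)} .
\end{align}
Hence $h(W_1\ox\cdots\ox W_n)\leq\prod_i\sqrt{h(W_i^2)}$ for all tests $W_i$, which is \eqref{eq:sqrtintro}.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:CS} gives $h\leq\kappa\leq g$. For the upper bound we may assume $g(W)=1$.

Let $n$ be even, and let $V_1,\dots,V_n$ alternate between $W$ and $\bar W$. For $T\subseteq[n]$ write $V_T=\bigotimes_{i\in T}V_i$. Choose a free pure state $\phi$ attaining
\begin{align}
h_n:=h(V_{[n]})=\kappa(W^{\ox n/2})^2,
\end{align}
and note that $h_n^{1/n}\to1$. Reorder so that the systems in $T$ come first, and let $\phi_T$ be their marginal. Lemma~\ref{lem:mult} gives $\kappa(V_{[n]\setminus T})\leq g(V_{[n]\setminus T})=1$. So \eqref{eq:CS} yields, for every $T$,
\begin{align}\label{eq:cut}
h_n^2\ \leq\ \|V_T\|_{\phi_T}^2\ \leq\ \tr[\phi_TV_T^2].
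\end{align}
Empty tensor products are read as the number $1$.

Take $\eta$ from (F.3) for $Z=W^2$. By conjugation invariance, the same $\eta$ works for $\bar W^2$. Multiply \eqref{eq:cut} by $\eta^{|T|}$ and sum over $T$:
\begin{align}
(1+\eta)^nh_n^2\ \leq\ \tr\Big[\phi\bigotimes_{i=1}^n(I+\eta V_i^2)\Big]\ \leq\ \big(1+\eta\,h(W^2)\big)^n .
\end{align}
For the last step, trace out the systems one at a time. By (F.3), the normalized remaining state is free at each stage, so each stage contributes a factor of at most $1+\eta h(W^2)$. Taking $n$th roots and letting $n\to\infty$ gives $h(W^2)\geq1$. This proves \eqref{eq:sqrt}.

The final claim follows from $h\leq g$ and the multiplicativity of $g$.
\end{proof}

\begin{remark}
For qubit stabilizer states, no power $s>1/2$ can replace the square root in \eqref{eq:sqrtintro}. The example is that of \cite{HMVG21}. There are $2^{O(m^2)}$ stabilizer states on $m$ qubits, so a union bound gives a pure state $\psi$ with $h(\psi)=O(m^22^{-m})$. The maximally entangled state shows that $h(\psi\ox\bar\psi)\geq2^{-m}$. With $W=\psi/h(\psi)$, we get $h(W^s\ox\bar W^s)\to\infty$ for every $s>1/2$.
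\end{remark}

\subsection{The optimal relaxation}

Define
\begin{align}
\sR(A):=\{\sigma\geq0\text{ even}:\ \tr[\sigma X]\leq g(X)\text{ for all tests }X\}.
\end{align}
Call a channel $\Lambda$ \emph{free} if it commutes with conjugation by parity and $\Lambda\ox\mathrm{id}_C$ preserves $\sF$ for every system $C$. This includes stabilizer protocols, adaptive Gaussian protocols and LOCC in the respective theories.

\begin{theorem}[Optimal relaxation]\label{thm:relax}
The sets $\sR(A)$ are convex, compact, downward closed, and invariant under conjugation and reorderings. Moreover:
\begin{enumerate}
\item[(a)] $h_\sR=g$ on tests, so $\sR$ satisfies the polar assumption.
\item[(b)] Elements of $\sR$ have trace at most one, and those of trace one are exactly the free states.
\item[(c)] Let $\sC\supseteq\sF$ be any conjugation-invariant family of convex compact sets of positive semidefinite operators satisfying \eqref{eq:sub}. Then $\sR$ lies in the downward closure of $\sC$.
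\item[(d)] Free channels preserve $\sR$.
\item[(e)] $\sR(A)\ox\sR(B)\subseteq\sR(AB)$.
\end{enumerate}
In particular, when $\Pi=I$, the sets $\sR(A^n)$ satisfy all four assumptions (A.1)--(A.4) of \cite{FFF24}.
\end{theorem}
\begin{proof}
The first sentence follows from the definition, the invariances of $g$, and $g(I)=1$.

(a) By Lemma~\ref{lem:mult}, $g$ is convex on the cone of tests. At $X>0$ it has a subgradient $\sigma$ in the space of even Hermitian operators. Homogeneity gives $\tr[\sigma X]=g(X)$ and $\tr[\sigma X']\leq g(X')$ for all tests $X'$. Monotonicity gives $\sigma\geq0$. So $h_\sR(X)=g(X)$. Singular tests follow from $g(X)\leq g(X+\delta I)\leq g(X)+\delta$.

(b) The trace bound is $g(I)=1$, and $\sF\subseteq\sR$ because $h\leq g$. Let $\sigma\in\sR$ have trace one, and let $Z$ be even and Hermitian. For small $s>0$, Theorem~\ref{thm:sqrt} gives
\begin{align}
1+s\tr[\sigma Z]\leq\sqrt{h\big((I+sZ)^2\big)}=1+s\,h(Z)+O(s^2).
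\end{align}
Thus $\tr[\sigma Z]\leq h(Z)$ for all such $Z$, and $\sigma\in\sF$ by separation.

(c) We have $\kappa(X^{\ox n})^2=h(X^{\ox n}\ox\bar X^{\ox n})\leq h_\sC(X)^{2n}$. So $g\leq h_\sC$.

(d) A free channel satisfies $h(\Lambda^\dagger(X)\ox Y)\leq h(X\ox Y)$, and so does its complex conjugate. Apply this to each factor of $X^{\ox n}\ox\bar X^{\ox n}$ in turn. This gives $g(\Lambda^\dagger(X))\leq g(X)$.

(e) Let $X>0$ and $Y>0$ be points at which $g$ is differentiable, with $g(X)=g(Y)=1$ and gradients $\sigma$ and $\tau$. We first show that $\sigma\ox\tau\in\sR$. By (a), there is $\gamma_n\in\sR((AB)^n)$ with $\tr[\gamma_n(X\ox Y)^{\ox n}]=1$. Consider the state
\begin{align}
\mu_n=(X^{1/2}\ox Y^{1/2})^{\ox n}\,\gamma_n\,(X^{1/2}\ox Y^{1/2})^{\ox n}.
\end{align}
Let $P$ be even and Hermitian on $A$, let $P_i$ be its copy on $A_i$, and put $p=\tr[\sigma X^{1/2}PX^{1/2}]$. By multiplicativity and differentiability,
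\begin{align}
\tr\big[\mu_ne^{s\sum_iP_i}\big]\leq g(X^{1/2}e^{sP}X^{1/2})^n=e^{n(sp+o(s))}\qquad(s\to0).
\end{align}
Chernoff's bound, for both signs of $s$, shows that $\frac1n\sum_iP_i\to p$ in probability under $\mu_n$. In the same way, $\frac1n\sum_jQ_j\to q:=\tr[\tau Y^{1/2}QY^{1/2}]$ for even Hermitian $Q$ on $B$. The two averages commute and are bounded, so
\begin{align}\label{eq:pq}
\frac1{n^2}\sum_{i,j}\tr[\mu_nP_iQ_j]\to pq .
\end{align}

Define $\gamma_n^{ij}$ on $AB$ as follows: reorder so that $A_iB_j$ comes first, multiply by $X$ or $Y$ on every other system, and trace those systems out. Multiplicativity of $g$ gives $\gamma_n^{ij}\in\sR(AB)$. By \eqref{eq:pq}, any limit point $\gamma\in\sR(AB)$ of $n^{-2}\sum_{ij}\gamma_n^{ij}$ agrees with $\sigma\ox\tau$ on products of even operators. Hence $\sigma\ox\tau=\frac12(\gamma+\Pi_A\gamma\Pi_A)\in\sR(AB)$.

A convex function is differentiable on a dense subset of the interior of its domain. So the closed convex hull of these gradients has support function $g$ on tests, and its downward closure is $\sR$. Since $\sR(AB)$ is closed, convex and downward closed, (e) follows.
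\end{proof}

\section{Single-copy formulas for magic and fermions}\label{sec:single}

The function $g$ was defined by a limit. In the next theorem the limit disappears.

\begin{theorem}\label{thm:single}
For stabilizer states of qudits of a fixed prime dimension, including qubits, every test $X$ satisfies
\begin{align}\label{eq:stab}
g(X)=\kappa(X)=\max_P\frac{\|PXP\|_2}{\sqrt{\tr P}},
\end{align}
where $P$ ranges over the projectors onto stabilizer codes, including $P=I$. For fermionic Gaussian states, every test $X$ satisfies
\begin{align}\label{eq:gauss}
g(X)=\kappa(X)=\max_\omega\sqrt{\tr[\omega^{1/2}X\omega^{1/2}X]},
\end{align}
where $\omega$ ranges over the Gaussian states, pure or mixed.
\end{theorem}

The right side of \eqref{eq:stab} is the support function of the set \eqref{eq:codes}. This proves the description of $\sR$ given in the introduction.

\subsection{Proof for stabilizer states}

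Here $\sG$ consists of the states $P/\tr P$, which gives the formula for $\kappa$. It remains to show that $\kappa(X\ox Y)\leq\kappa(X)\kappa(Y)$.

Every tripartite stabilizer state is equivalent, under Clifford unitaries on each party, to a product of single-qudit states, maximally entangled pairs and GHZ states. This is proved in \cite{BFG06} for qubits and in \cite{LG11} for prime dimension. Apply it to a stabilizer purification of $\omega=P/\tr P\in\sG(AB)$. Since $\kappa$ is Clifford invariant, we may assume $A=A_0A_1A_2A_3$, $B=B_0B_1B_2B_3$ and
\begin{align}
P=|00\rangle\langle00|_{A_0B_0}\ox I_{A_1B_1}\ox\Phi_{A_2B_2}\ox\sum_{c=1}^C|cc\rangle\langle cc|_{A_3B_3}.
\end{align}
Here $\Phi$ is maximally entangled of Schmidt rank $K=|A_2|=|B_2|$, and $\tr P=|A_1||B_1|C$.

Let $X_{cc'}=\langle0,c|X|0,c'\rangle$, an operator on $A_1A_2$, and define $Y_{cc'}$ on $B_1B_2$ in the same way. For any operators $X'$ on $A_1A_2$ and $Y'$ on $B_1B_2$,
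\begin{align}
\big\|\langle\Phi|X'\ox Y'|\Phi\rangle\big\|_2=\frac1K\Big\|\sum_{i,j=1}^K\langle i|X'|j\rangle\ox\langle i|Y'|j\rangle\Big\|_2\leq\frac1K\|X'\|_2\|Y'\|_2 ,
\end{align}
by the triangle and Cauchy--Schwarz inequalities. Therefore
\begin{align}\label{eq:split}
\|X\ox Y\|_\omega^2\leq\sum_{c,c'}\frac{\|X_{cc'}\|_2^2}{|A_1|K}\cdot\frac{\|Y_{cc'}\|_2^2}{|B_1|KC}.
\end{align}

Since $X\geq0$, we have $\|X_{cc'}\|_2^2\leq\|X_{cc}\|_2\|X_{c'c'}\|_2$. Each $X_{cc}$ is the compression of $X$ to a stabilizer code of dimension $|A_1|K$. So every first factor in \eqref{eq:split} is at most $\kappa(X)^2$. The blocks $Y_{cc'}$ together form the compression of $Y$ to a stabilizer code of dimension $|B_1|KC$. So the second factors sum to at most $\kappa(Y)^2$. \qed

\subsection{Proof for fermionic Gaussian states}

A Gaussian state $\omega_\Gamma$ on $N$ modes is determined by its covariance matrix $\Gamma$. This is an arbitrary real antisymmetric $2N\times2N$ matrix with $\|\Gamma\|_\infty\leq1$. Up to fixed phases, the expectations of Majorana monomials are the Pfaffians of the principal submatrices of $\Gamma$. Marginals correspond to principal submatrices, and $\sG$ is the set of all Gaussian states \cite{Bra05}.

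The plan is to find a cut in \eqref{eq:cut} for which $\phi_T$ is almost dominated by a product state.

\begin{lemma}\label{lem:gauss}
Let $0<\delta<1$.
\begin{enumerate}
\item[(a)] $\omega_\Gamma\leq(1-\delta)^{-N}\omega_{(1-\delta)\Gamma}$.
\item[(b)] If $\|\Gamma\|_\infty,\|\Gamma'\|_\infty\leq1-\delta$, then $\omega_\Gamma\leq e^{\|\Gamma-\Gamma'\|_1/(2\delta)}\,\omega_{\Gamma'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In normal modes, both states are diagonal products. Their single-mode eigenvalues are $(1\pm\nu)/2$ and $(1\pm(1-\delta)\nu)/2$, and the latter is at least $1-\delta$ times the former.

(b) Let $\|\Theta\|_\infty\leq1-\delta$, and let $\Delta$ be real antisymmetric of rank two and norm one. After an orthogonal change of Majorana operators, $\Delta$ has a single pair of nonzero entries. Every Pfaffian is affine in that pair, so $\omega_{\Theta+s\Delta}=\omega_\Theta+s\xi$ for some operator $\xi$. This is a state for $s=\pm\delta$, and hence $\pm\xi\leq\omega_\Theta/\delta$.

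Write $\Gamma-\Gamma'=\sum_rs_r\Delta_r$ with such matrices $\Delta_r$ and $\sum_r|s_r|=\frac12\|\Gamma-\Gamma'\|_1$. Along the segment $\Theta(t)=\Gamma'+t(\Gamma-\Gamma')$, we obtain
\begin{align}
\frac{d}{dt}\omega_{\Theta(t)}\leq\frac{\|\Gamma-\Gamma'\|_1}{2\delta}\,\omega_{\Theta(t)} .
\end{align}
Integrating over $[0,1]$ proves (b).
\end{proof}

Now let $W$ be a test on $k$ modes with $g(W)=1$. We must show $\kappa(W)\geq1$. Take $V_i$, $\phi$ and $h_n$ as in the proof of Theorem~\ref{thm:sqrt}. The covariance matrix $\Gamma$ of $\phi$ has $n\times n$ blocks of size $2k$, and $\|\Gamma\|_2^2\leq2kn$.

Fix $\theta,\delta\in(0,1)$ and put $j=\lceil\theta n\rceil$. For $T\subseteq[n]$ of size $j$, let $\Delta_T$ be the principal submatrix $\Gamma_T$ with its diagonal blocks set to zero. A uniformly random $T$ contains a given pair of indices with probability at most $j^2/n^2$. So some $T$ has $\|\Delta_T\|_2^2\leq2kj^2/n$, and then
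\begin{align}
\|\Delta_T\|_1\leq\sqrt{2kj}\,\|\Delta_T\|_2\leq2kj\sqrt{j/n}.
\end{align}
Let $\omega_i$ be the Gaussian state with covariance matrix $(1-\delta)\Gamma_{ii}$. Both parts of Lemma~\ref{lem:gauss} together give
\begin{align}
\phi_T\leq\Big((1-\delta)^{-k}e^{k\sqrt{j/n}/\delta}\Big)^j\bigotimes_{i\in T}\omega_i .
\end{align}
By \eqref{eq:mono} and the first inequality in \eqref{eq:cut},
\begin{align}
h_n^{2/j}\leq(1-\delta)^{-k}e^{k\sqrt{j/n}/\delta}\,\kappa(W)^2 .
\end{align}
The left side tends to $1$ as $n\to\infty$. Letting $n\to\infty$, then $\theta\to0$, and then $\delta\to0$ gives $\kappa(W)\geq1$. \qed

\begin{corollary}[Regularized fidelities]
For a pure state $\psi$, let $h(\psi)$ be its stabilizer fidelity or its Gaussian fidelity. Then $h(\psi_1\ox\cdots\ox\psi_n)\leq\prod_i\sqrt{h(\psi_i)}$. If $\psi$ has real amplitudes, then
\begin{align}
\lim_{n\to\infty}h(\psi^{\ox n})^{1/n}=\sqrt{h(\psi^{\ox2})}=\max_{\omega\in\sG}\langle\psi|\omega^{1/2}|\psi\rangle .
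\end{align}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:sqrt}. The limit exists by supermultiplicativity. For real $\psi$, Lemma~\ref{lem:CS} and Theorem~\ref{thm:single} give $h(\psi^{\ox2n})=\kappa(\psi^{\ox n})^2=\kappa(\psi)^{2n}$. Finally, $\|\psi\|_\omega=\langle\psi|\omega^{1/2}|\psi\rangle$.
\end{proof}

\section{Generalized AEP from the polar assumption alone}\label{sec:aep}

This section does not use Assumption~\ref{ass}.

\begin{theorem}\label{thm:aep}
On $n$ copies of a fixed system, let $\sA_n$ be a set of states and $\sB_n$ a set of positive semidefinite operators, both convex and compact. Suppose that both sequences satisfy \eqref{eq:sub}, and that $D(\sA_n\|\sB_n)\leq cn$ for some constant $c$. Then $D^\infty(\sA\|\sB)$ exists, and for all $\ve\in(0,1)$,
\begin{align}
\lim_{n\to\infty}\frac{D_{{\rm H},\ve}(\sA_n\|\sB_n)}n=\lim_{n\to\infty}\frac{D_{\max,\ve}(\sA_n\|\sB_n)}n=D^\infty(\sA\|\sB)=\sup_m\frac{\DM(\sA_m\|\sB_m)}m .
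\end{align}
\end{theorem}

The following inequality lets us combine two tests that do not commute.

\begin{lemma}\label{lem:log}
If $0\leq T,T'\leq I$ and $0<u\leq v\leq w$, then
\begin{align}
\log(uI+vT+wT')\geq I\log u+T\log\frac v{2u}+T'\log\frac w{2v}.
\end{align}
\end{lemma}
\begin{proof}
With $Z=vT+wT'$, we have $\ln(uI+Z)-I\ln u=\int_u^\infty Z(Z+s)^{-1}\,ds/s$. The function $z\mapsto z/(z+s)$ is operator monotone and concave. So $Z(Z+s)^{-1}$ is at least $\frac v{v+s}T$, at least $\frac w{w+s}T'$, and at least $0$. Use these three bounds on $[u,v]$, $[v,w]$ and $[w,\infty)$ respectively. The claim follows from $\int_u^v\frac{v\,ds}{s(v+s)}\geq\ln\frac v{2u}$ and the same bound on $[v,w]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aep}]
Let $R=\sup_m\frac1m\DM(\sA_m\|\sB_m)\leq c$ and $t=h_{\sB_1}(I)>0$. Elements of $\sB_n$ have trace at most $t^n$.

\emph{1) The achievable part.} This step is as in \cite{FFF24}. Fix $r<r_1<R$. By \eqref{eq:var}, there are $m$ and a test $W>0$ with $h_{\sB_m}(W)\leq1$ and $\min_{\rho\in\sA_m}\tr[\rho\log W]>mr_1$. Expanding to first order in $s$, we find $s>0$ with $q:=2^{smr_1}h_{\sA_m}(W^{-s})<1$.

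Write $n=km+l$ with $0\leq l<m$. Let $T_n$ be the spectral projector of $W^{\ox k}\ox I$ for the eigenvalues at least $2^{kmr_1}$. Markov's inequality and \eqref{eq:sub} give
\begin{align}
h_{\sA_n}(I-T_n)\leq q^k\to0,\qquad h_{\sB_n}(T_n)\leq t^l2^{-kmr_1}\leq2^{-nr}\quad\text{for large }n.
\end{align}
By \eqref{eq:DH}, $\liminf_n\frac1nD_{{\rm H},\ve}(\sA_n\|\sB_n)\geq R$.

\emph{2) The converse part.} Fix also $r_0<\min\{r,-\log t\}$ and $r'>R$. Let $T'_n\leq I$ be any test with $h_{\sB_n}(T_n')\leq2^{-nr'}$. For large $n$, the operator
\begin{align}
W_n=\tfrac13\big(2^{nr_0}I+2^{nr}T_n+2^{nr'}T_n'\big)
\end{align}
is feasible in \eqref{eq:var}. Lemma~\ref{lem:log} then gives
\begin{align}\label{eq:boot}
R\geq\frac1n\DM(\sA_n\|\sB_n)\geq r+(r'-r)\min_{\rho\in\sA_n}\tr[\rho T_n']-o(1).
\end{align}
Suppose $D_{{\rm H},\ve}(\sA_n\|\sB_n)\geq nr'$ for infinitely many $n$. For those $n$, we can choose $T_n'$ so that the minimum in \eqref{eq:boot} is at least $1-\ve$. Letting $n\to\infty$ and then $r\to R$ gives $R\geq R+(1-\ve)(r'-R)$, a contradiction. Hence $\frac1nD_{{\rm H},\ve}(\sA_n\|\sB_n)\to R$. By \eqref{eq:Dmax}, the same holds for $D_{\max,\ve}$.

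\emph{3) Identification of the limit.} Taking $T_n'=0$ in \eqref{eq:boot} shows that $\frac1n\DM(\sA_n\|\sB_n)\to R$. Apply Lemma~\ref{lem:DDM} to a pair attaining $\DM(\sA_n\|\sB_n)$. It shows that $D(\sA_n\|\sB_n)$ differs from this quantity by $O(\log n)$. So $D^\infty(\sA\|\sB)=R$.
\end{proof}

\section{An additive and faithful resource measure}\label{sec:measure}

We return to Assumption~\ref{ass}. Since the maximally mixed state is free, Theorem~\ref{thm:aep} applies to $\sA_n=\{\rho^{\ox n}\}$ and $\sB_n=\sR(A^n)$. So we may define
\begin{align}\label{eq:E}
E(\rho):=D^\infty(\rho\|\sR)=\sup_m\frac1m\DM(\rho^{\ox m}\|\sR).
\end{align}
We write $h_2$ for the binary entropy.

\subsection{Properties of the measure}

\begin{theorem}\label{thm:measure}
Under Assumption~\ref{ass}, the following hold for states in dimension $d$.
\begin{enumerate}
\item[(a)] (Faithfulness.) The bounds \eqref{eq:sandwich} hold. In particular, $E$ vanishes on $\sF$, and
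\[E(\rho)\geq\frac1{4\ln2}\min_{\sigma\in\sF}\|\rho-\sigma\|_1^2 .\]
\item[(b)] (Monotonicity.) $E(\Lambda(\rho))\leq E(\rho)$ for every free channel $\Lambda$.
\item[(c)] (Strong superadditivity and additivity.) $E(\rho_{AB})\geq E(\rho_A)+E(\rho_B)$, with equality for product states.
\item[(d)] (Finite estimate.) For every $m\geq1$,
\begin{align}\label{eq:finite}
\frac{\DM(\rho^{\ox m}\|\sR)}m\leq E(\rho)\leq\frac{D(\rho^{\ox m}\|\sR)}m\leq\frac{\DM(\rho^{\ox m}\|\sR)+\log(2m\log d+5)+4}m .
\end{align}
\item[(e)] (Convexity and continuity.) $E$ is convex. If $\frac12\|\rho-\rho'\|_1\leq\ve$, then
\[|E(\rho)-E(\rho')|\leq\ve\log d+(1+\ve)\,h_2\Big(\frac\ve{1+\ve}\Big).\]
\item[(f)] (Optimality.) $E(\rho)\geq D^\infty(\rho\|\sC)$ for every family $\sC$ as in Theorem~\ref{thm:relax}(c).
\item[(g)] (Computability.) In the two theories of Theorem~\ref{thm:single}, an algorithm approximates $E(\rho)$ to any prescribed accuracy, given $\rho$ with rational entries.
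\end{enumerate}
\end{theorem}
\begin{proof}
(a) The upper bounds follow from $\sF\subseteq\sR$ and tensor closure of $\sF$. If $h(W)\leq1$, then $g(W^{1/2})\leq1$ by Theorem~\ref{thm:sqrt}. So \eqref{eq:var} gives, for every convex compact set $\sA$ of states,
\begin{align}\label{eq:half}
\DM(\sA\|\sR)\geq\tfrac12\DM(\sA\|\sF).
\end{align}
Hence $E(\rho)\geq\frac1{2m}\DM(\rho^{\ox m}\|\sF)$ for all $m$. Take $m=1$ for the first lower bound. For the second, let $m\to\infty$ and use Lemma~\ref{lem:DDM}. The trace-norm bound is Pinsker's inequality for the Helstrom measurement.

(b) A composition of reorderings and channels $\Lambda\ox\mathrm{id}$ maps $\rho^{\ox n}$ to $\Lambda(\rho)^{\ox n}$. It preserves $\sR$ by Theorem~\ref{thm:relax}(d). Now use data processing.

(c) Restricting \eqref{eq:var} to products $W\ox W'$ gives $\DM(\xi_{AB}\|\sR)\geq\DM(\xi_A\|\sR)+\DM(\xi_B\|\sR)$ for every state $\xi$. Apply this to the reordered state $\rho_{AB}^{\ox n}$ and let $n\to\infty$. For product states, the reverse inequality follows from Theorem~\ref{thm:relax}(e).

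(d) The first inequality is \eqref{eq:E}, and the second follows from Theorem~\ref{thm:relax}(e). For the third, apply Lemma~\ref{lem:DDM} to an optimizer of $\DM(\rho^{\ox m}\|\sR)$. Its trace is at most one, and $\DM(\rho^{\ox m}\|\sR)\leq m\log d$.

(e) Let $\rho=p\rho_0+(1-p)\rho_1$. Then $\rho^{\ox n}=\sum_xp_x\rho_x$, where $\rho_x=\rho_{x_1}\ox\cdots\ox\rho_{x_n}$ and the law $(p_x)$ has entropy $nh_2(p)$. The standard bounds on the entropy of a mixture, and convexity of $\sR$, give
\begin{align}
\sum_xp_xD(\rho_x\|\sR)-nh_2(p)\leq D(\rho^{\ox n}\|\sR)\leq\sum_xp_xD(\rho_x\|\sR).
\end{align}
By (c) and (d), $D(\rho_x\|\sR)=\sum_iE(\rho_{x_i})+O(\log n)$ uniformly in $x$. Therefore
\begin{align}\label{eq:affine}
0\leq pE(\rho_0)+(1-p)E(\rho_1)-E(\rho)\leq h_2(p).
\end{align}
Continuity now follows by the Alicki--Fannes--Winter argument \cite{Win16}. The claimed bound is increasing in $\ve$, so we may assume $\frac12\|\rho-\rho'\|_1=\ve$. Write $\rho-\rho'=\ve(\tau_+-\tau_-)$ with states $\tau_\pm$. Apply \eqref{eq:affine} to both decompositions of $(\rho+\ve\tau_-)/(1+\ve)=(\rho'+\ve\tau_+)/(1+\ve)$, and use $0\leq E\leq\log d$.

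(f) This follows from Theorem~\ref{thm:relax}(c), since $D$ is antimonotone in its second argument.

(g) By (d), it suffices to approximate $\DM(\xi\|\sR)$ for a given state $\xi$, of dimension $d'$ say. By \eqref{eq:var} and Theorem~\ref{thm:single}, this is the supremum of $\tr[\xi\log W]-\log\kappa(W)$ over tests $W>0$.

If $\kappa(W)=1$, then $W\leq\sqrt{d'}\,I$, because $I/d'\in\sG$ in both theories. Replacing $W$ by $W+\delta I$ lowers the objective by at most $\log(1+\delta)$. So we may restrict to $\delta I\leq W\leq(\sqrt{d'}+\delta)I$, where the objective has an explicit Lipschitz constant. The function $\kappa$ is computable: \eqref{eq:stab} is a finite maximum, and \eqref{eq:gauss} maximizes a function with an explicit modulus of continuity over the ball $\|\Gamma\|_\infty\leq1$. A search over a finite net completes the algorithm.
\end{proof}

The nonpositive mana sets are conjugation invariant and satisfy the polar assumption \cite{FFF24}. So (f) shows that $E$ is at least the regularized thauma. By (a), the inequality is strict on every magic state with nonnegative Wigner function.

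\subsection{Conversion rates and Stein exponents}

Say that a rate $r$ is \emph{catalytically achievable} for $\rho\to\rho'$ if the following holds for every $\ve>0$. There are integers $n,m\geq1$ with $m/n\geq r-\ve$, a state $\tau_C$ of any finite dimension, and a free channel taking $\rho^{\ox n}\ox\tau_C$ to a state $\xi$ on $m$ output systems and $C$. We require only that $\xi_C=\tau_C$, and that each single output marginal is within trace distance $\ve$ of $\rho'$.

\begin{corollary}\label{cor:cat}
Under Assumption~\ref{ass}, if $\rho'$ is not free, every catalytically achievable rate satisfies
\begin{align}
r\leq\frac{E(\rho)}{E(\rho')}\leq\frac{2D^\infty(\rho\|\sF)}{D^\infty(\rho'\|\sF)}<\infty .
\end{align}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:measure}(b) and (c) give $nE(\rho)+E(\tau)\geq E(\xi)\geq\sum_{i=1}^mE(\xi_i)+E(\tau)$. Cancel $E(\tau)$, apply (e) to each $\xi_i$, and let $\ve\to0$. The remaining inequalities follow from (a).
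\end{proof}

\begin{corollary}
Under Assumption~\ref{ass}, let $\sA_n$ be convex compact sets of states satisfying \eqref{eq:sub}. Then for every $\ve\in(0,1)$,
\begin{align}
\liminf_{n\to\infty}\frac{D_{{\rm H},\ve}(\sA_n\|\sF)}n\geq\lim_{n\to\infty}\frac{D_{{\rm H},\ve}(\sA_n\|\sR)}n=D^\infty(\sA\|\sR)\geq\sup_m\frac{\DM(\sA_m\|\sF)}{2m}.
\end{align}
\end{corollary}
\begin{proof}
Combine $\sF\subseteq\sR$, Theorem~\ref{thm:aep} and \eqref{eq:half}.
\end{proof}

\section{Discussion}\label{sec:disc}

Under Assumption~\ref{ass}, the relaxation method of \cite{FFF24} has a best conjugation-invariant instance. It misses no resourceful state and loses at most a factor of two. For magic and for fermions it is explicit, and it gives a computable measure with the additivity properties that catalytic problems require.

Several questions remain open. We do not know the smallest possible ratio $E(\rho)/D^\infty(\rho\|\sF)$, or whether $D^\infty(\rho\|\sF)$ is computable. Our method determines $\lim_nh(X^{\ox n})^{1/n}$ for real tests in the two theories of Theorem~\ref{thm:single}, but only bounds it for complex tests. The algorithm in Theorem~\ref{thm:measure}(g) is not efficient. Finally, bosonic Gaussian states are closed under canonical purification, and it would be useful to extend the results to that infinite-dimensional setting.

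\appendix
\section{Verification of Assumption~\ref{ass}}

We treat three choices of $\sP$: stabilizer states in a fixed prime dimension, product states of a fixed number of parties, and pure fermionic Gaussian states of either parity. For fermions we use the occupation basis and the Jordan--Wigner identification. Condition (F.1) is standard in each case. For fermions, reorderings and parity operators are Gaussian unitaries, and conjugation preserves Gaussian states because the creation operators are real matrices.

\paragraph{Condition (F.3).} In each theory, projecting part of a free pure state onto a free pure state leaves a multiple of a free pure state; see \cite{Bra05} for fermions. So it suffices to write $I+\eta Z$ as a nonnegative combination of free pure states.

Every even Hermitian operator is a finite sum $Z=\sum_{a=1}^LZ_a$, with each $Z_a$ Hermitian and diagonal in an orthonormal basis of free pure states. To see this, expand in real and imaginary parts of Pauli operators, in products of local Hermitian operators, or in even Majorana monomials, respectively. Then $I+\eta Z=\frac1L\sum_a(I+\eta LZ_a)$ has the required form for small $\eta$.

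\paragraph{Condition (F.2).} Let $|\omega^{1/2}\rangle=(\omega^{1/2}\ox I)\sum_x|x\rangle|x\rangle$. For Hermitian $X$, we have $\langle\omega^{1/2}|X\ox\bar X|\omega^{1/2}\rangle=\|X\|_\omega^2$.

If $\omega$ is a product over the parties, so is $|\omega^{1/2}\rangle$. If $\omega=P/\tr P$ for a stabilizer code, then $|\omega^{1/2}\rangle$ is a stabilizer projection of a maximally entangled state, and hence a stabilizer state.

For fermions, write $\omega=U\omega_0U^\dagger$, where $U$ is an even Gaussian unitary and $\omega_0=\bigotimes_j\operatorname{diag}(p_j,1-p_j)$. Let $a_j^\dagger$ and $b_j^\dagger$ be the creation operators of the two copies. Then
\begin{align}
\prod_j\Big(\sqrt{p_j}-i\sqrt{1-p_j}\,a_j^\dagger b_j^\dagger\Big)|0\rangle=\sum_x(-i)^{|x|}(-1)^{|x|(|x|-1)/2}\sqrt{\langle x|\omega_0|x\rangle}\,|x\rangle|x\rangle
\end{align}
is a Gaussian vector. The phase equals $1$ when $|x|$ is even and $-i$ when $|x|$ is odd. Applying the Gaussian unitary $U\ox\bar U$ therefore gives $(f(\Pi)\ox I)|\omega^{1/2}\rangle$, where $f(1)=1$ and $f(-1)=-i$. The unitary $f(\Pi)$ commutes with every test, so this Gaussian state satisfies (F.2).

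\end{document}
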